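# The Value of Regression Pursuit under Log-Concave Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression pursuit uses the data to decide which covariates of an additive model act linearly, so that the linear coefficients can be estimated with oracle efficiency. We determine how much this efficiency is worth when the covariates have a log-concave density. Modeling $s$ covariates nonparametrically rather than linearly multiplies the variance bound of any contrast of the remaining coefficients by at most $108(s+2)$. This holds for every covariance matrix and any number of remaining covariates, and the factor $s+1$ is attained. Large gains are confined to few directions: for $k\le s$, the $k$th largest is at most $C(s/k)\log(2s)$, which is sharp up to the logarithm. We also show that, on the central range of a covariate, concurvity exceeds ordinary collinearity by at most a factor of order $s$. This gives model-pursuit consistency in sparse additive models with bounded log-concave covariates, smooth components and sufficiently strong nonlinear effects. No lower bound on the joint density is needed, and the dimension may exceed the sample size.

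**Keywords:** Additive models; Concurvity; Log-concavity; Model-pursuit consistency; Semiparametric efficiency.

## 1. Introduction

Let $(y_i,x_{i1},\dots,x_{ip})$, $1\le i\le n$, be independent and identically distributed observations from the partially linear model

$$y=\mu+\sum_{j\in S_1}\beta_jx_j+\sum_{j\in S_2}f_j(x_j)+\varepsilon, \tag{1}$$

where $S_1$ and $S_2$ partition $\{1,\dots,p\}$ and have sizes $q$ and $s$. A covariate whose effect has an uncertain form can always be placed in $S_2$. This protects against misspecification, but it uses up information about the $\beta_j$.

Efficient estimation for a given partition is well understood (Robinson 1988; Bickel, Klaassen, Ritov and Wellner 1993). Zhang, Cheng and Liu (2011) and Huang, Wei and Ma (2012) proposed learning the partition from the data, and Lian, Liang and Ruppert (2015) studied the high-dimensional case. For fixed $p$, Huang et al. showed that their semiparametric regression pursuit (SRP) estimator has the oracle covariance $\sigma^2A^{-1}$, assuming that the information matrix $A$ is nonsingular. Oracle properties of this kind are not uniform in the regression function (Leeb and Pötscher 2008), so it matters how much they deliver.

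Two questions remain. The first is how much better the oracle is than a statistician who leaves all doubtful covariates in $S_2$. Yu, Mammen and Park (2011) showed that modeling the nuisance function can give drastic gains. No bound holds for all designs, since one covariate may be almost the square of another. For Gaussian designs, by contrast, the gain is nil.

The second question is when the components can be separated well enough for pursuit to succeed. The usual tool is Lemma 1 of Stone (1985). It requires a joint density bounded away from zero on a cube, and its constant is exponential in $p$. Guo and Zhang (2022) replaced the density condition by a linear eigenvalue condition for designs whose pairs are Gaussian after marginal transformations.

We address both questions for all log-concave designs. These include Gaussian laws, linear images of independent exponential or logistic variables, uniform laws on convex bodies, and restrictions of any of these to convex sets. The largest possible efficiency gain has exact order $s$, and the sum of the $s$ largest gains is at most of order $s\log(2s)$. We also prove a componentwise version of Stone's inequality on central intervals. Its constant is proportional to the dimension times the ordinary variance inflation factor, and this order is optimal.

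The closest bounds we know come from convex geometry. The perimeter estimate of Eskenazis, Giannopoulos and Tziotziou (2026) implies a bound of order $s^2$ for the largest gain. The slicing theorem (Klartag and Lehec 2025) implies that the product of the gains is at most $e^{Cp}$.

Our proofs use the tensor estimate in moment coordinates that OpenAI (2026, Lemma 6.1) introduced to prove the logarithmic Brunn–Minkowski inequality; see also Liu, Sun and Xiong (2026) and Han and Zhu (2026). Lemma 4 is a form of that estimate, and we include its proof without claiming it as new. Our contribution is the passage from it to conditional variances, Fisher information and concurvity.

Section 2 defines the quantities of interest and Section 3 states the results. Section 4 gives examples showing sharpness, and Section 5 lists what is left open. The proofs are in the Appendix.

## 2. Efficiency gains and concurvity

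### 2.1. Information matrices

Write $X=(x_j:j\in S_1)$ and $Z=(x_j:j\in S_2)$, with $q,s\ge1$. Suppose that the effect of $Z$ lies in a closed linear space $\mathcal H$ of square integrable functions. With $N(0,\sigma^2)$ errors, the efficiency bound for $(\beta_j:j\in S_1)$ is $\sigma^2$ times the inverse of

$$\operatorname{Cov}(X-\Pi_{\mathcal H}X),$$

where $\Pi_{\mathcal H}$ is the coordinatewise projection. Call this matrix $A_L$ when $\mathcal H$ consists of the affine functions, $A$ when it is the closure of the additive functions, and $A_N$ when it is unrestricted. Then

$$E\operatorname{Cov}(X\mid Z)=A_N\preceq A\preceq A_L.$$

We call the eigenvalues $\gamma_1\ge\dots\ge\gamma_q\ge1$ of $A_N^{-1}A_L$ the *gains*. Discovering that some coordinates of $Z$ act linearly replaces $A$ by a matrix $A'$ with $A\preceq A'\preceq A_L$. The $k$th eigenvalue of $A^{-1}A'$ is then at most $\gamma_k$.

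### 2.2. Pursuit by thresholding

Embed (1) in the additive model

$$y=f(x)+\varepsilon,\qquad f(x)=\mu+f_1(x_1)+\dots+f_p(x_p). \tag{2}$$

Given an interval $I_j$, measure the nonlinearity of a function $g$ by the seminorm

$$N_j(g)=\inf_{a,b}\Big\{\int_{I_j}(g(t)-a-bt)^2\,dt\Big\}^{1/2}.$$

From any additive estimator $\hat f=\hat\mu+\sum_j\hat f_j$, including the SRP estimator, we form

$$\hat S_1=\{j:N_j(\hat f_j)\le\lambda_n\}. \tag{3}$$

This rule can fail if large errors in the components cancel in their sum, which is called concurvity. Its linear counterpart is measured by the variance inflation factor

$$\kappa_j(B)=\{1-R_j^2(B)\}^{-1},$$

where $R_j(B)$ is the population multiple correlation of $x_j$ with $x_B=(x_k:k\in B)$, $j\notin B$.

## 3. Theoretical properties

We use the following conditions.

(A1) The vector $x$ has a log-concave density on $\mathbb R^p$, $p\ge2$. Each coordinate has mean zero and variance one.

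(A2) For a fixed $\alpha>0$, the intervals $I_j=[a_j,b_j]$, $a_j<b_j$, satisfy $P(x_j\le a_j)\ge\alpha$ and $P(x_j\ge b_j)\ge\alpha$.

(A3) The error is independent of $x$, has mean zero and variance $\sigma^2$, and is sub-Gaussian with a fixed constant.

The standardization in (A1) does not affect the gains. Below, $C$ and $c$ are positive universal constants unless stated otherwise, and $C_\alpha$ depends only on $\alpha$.

**Theorem 1.** *Under (A1), $A_N$ is nonsingular and*

$$\gamma_1\le108(s+2), \tag{4}$$

$$\sum_{k=1}^{\min(q,s)}\gamma_k\le Cs\log(2s). \tag{5}$$

*For each $k\le\min(q,s)$ there is a design satisfying (A1) with $A=A_N$ and $\gamma_1=\dots=\gamma_k=1+\lfloor s/k\rfloor$.*

Thus the largest gain available to regression pursuit lies between $s+1$ and $108(s+2)$. The upper bound holds even when the doubtful covariates are allowed arbitrary interactions. The nonsingularity assumed in Theorem 3 of Huang et al. (2012) is automatic under (A1).

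Inequality (5) says that the coefficients must share the gain. It gives $\gamma_k\le C(s/k)\log(2s)$ for $k\le\min(q,s)$, and

$$\frac1q\sum_{k=1}^q\gamma_k\le C\Big(1+\frac sq\Big)\log(2s).$$

When the linear covariates are at least as numerous as the doubtful ones, the average gain is therefore at most logarithmic.

The next result extends (4) from linear effects to arbitrary effects.

**Theorem 2.** *Suppose that (A1) and (A2) hold. Let $B$ be a set of $s\ge1$ indices with $j\notin B$. For all measurable functions $h$ and $g$,*

$$\inf_{a}\int_{I_j}\{h(t)-a\}^2dt\le C_\alpha\,s\,\kappa_j(B)\,E\{h(x_j)-g(x_B)\}^2. \tag{6}$$

Neither function needs to be smooth, and $g$ need not be additive. Example 2 shows that the order $s\kappa_j(B)$ is attained with an additive $g$. Example 3 shows that the tails of $x_j$ must be excluded.

Theorem 2 also bounds the value of knowing that $x_j$ itself is linear. The least squares slope of $f_j$ over $I_j$ is defined throughout model (2), and it equals $\beta_j$ when $f_j$ is linear. Let $B$ contain all the other indices. By (6), this slope is a linear functional of $f\in L_2$ with squared norm at most $C_\alpha p\,\kappa_j(B)/|I_j|^3$. Its efficiency bound under normal errors is $\sigma^2$ times the squared norm. In the fully linear model the bound is $\sigma^2\kappa_j(B)$.

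We now turn to model-pursuit consistency, allowing the design and $p$ to change with $n$. In the next theorem, $S_1$ is the set of all $j$ for which $f_j$ is affine, and $\|\cdot\|$ is the $L_2$ norm under the law of $x$.

**Theorem 3.** *Suppose that (A1) and (A2) hold, and that $f$ and $\hat f$ each have at most $s_0\ge1$ nonzero components. Let $\kappa$ be the maximum of $\kappa_j(B)$ over $j\notin B$ and $|B|<2s_0$. If $\|\hat f-f\|=O_P(e_n)$ and*

$$\frac{\lambda_n^2}{s_0\kappa e_n^2}\to\infty,\qquad \min_{j\notin S_1}N_j(f_j)>2\lambda_n,$$

*then $P(\hat S_1=S_1)\to1$.*

*Suppose also that (A3) holds, that $\mu$ and the covariates lie in a fixed bounded interval, and that the $f_j$ lie in a fixed Hölder ball of order $d>0$. Then a least squares estimator using $s_0$ and these bounds achieves*

$$e_n^2=s_0^3\Big(n^{-2d/(2d+1)}+\frac{\log p}{n}\Big).$$

Within the log-concave class, the dependence among the covariates enters only through their ordinary correlation matrix. Indeed, $1/\kappa$ is at least the smallest eigenvalue among its principal submatrices of order at most $2s_0$. The required signal is polynomial in $s_0$ and logarithmic in $p$.

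Finally, a variance of the order in (4) is achieved in finite samples without any pursuit.

**Theorem 4.** *Suppose that (A1) and (A3) hold and that $y=\beta_1x_1+g_0(x_B)+\varepsilon$, where $B=\{2,\dots,p\}$. Let $\mathcal G$ be a linear space of functions of $x_B$ of dimension at most $n/2$. Let $\tilde\beta_1$ be the coefficient of $x_1$ in the least squares regression on $x_1$ and $\mathcal G$, and put*

$$\Delta_n^2=\min_{g\in\mathcal G}\frac1n\sum_{i=1}^n\{g_0(x_{iB})-g(x_{iB})\}^2.$$

*With probability at least $1-2e^{-cn}$,*

$$E\{(\tilde\beta_1-\beta_1)^2\mid\text{covariates}\}\le Cp\,\kappa_1(B)\Big(\frac{\sigma^2}{n}+\Delta_n^2\Big).$$

For instance, $\mathcal G$ may be a space of additive splines. The bound is uniform in $g_0$ and needs no lower bound on the nonlinear effects.

## 4. Examples

**Example 1.** Let $m=\lfloor s/k\rfloor$. Take independent variables $Z_{il}$ with density $e^{-|z|}/2$ and independent standard exponential variables $E_i$. Set

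$$X_i=\sum_{l=1}^m|Z_{il}|+E_i,\qquad 1\le i\le k.$$

The joint density is proportional to $\exp(-\sum_ix_i)$ on the convex cone $\{x_i\ge\sum_l|z_{il}|,\ 1\le i\le k\}$, so it is log-concave. By symmetry $X$ is uncorrelated with $Z$, and $E(X\mid Z)$ is additive. Hence $A_L=(m+1)I_k$ and $A=A_N=I_k$. Appending independent normal covariates and standardizing proves the last assertion of Theorem 1.

**Example 2.** Let $Z_1,\dots,Z_{s-1}$ and $E_1$ be as above, and let $Z_s$ be an independent standard normal variable. For $\kappa\ge1$, put

$$X=(1-\kappa^{-1})^{1/2}Z_s+(s\kappa)^{-1/2}\Big(\sum_{l<s}|Z_l|+E_1-s\Big).$$

This design is log-concave. The variable $X$ has variance one and inflation factor $\kappa$, while $E\operatorname{Var}(X\mid Z)=1/(s\kappa)$. Its interquartile interval has length at least $1/2$. Taking $h(t)=t$ and $g=E(X\mid Z)$ shows that (6) has the right order.

**Example 3.** Let $(t,w)$ have density proportional to

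$$\exp\{-|t|-|w|-(t-K+K|w|)_+\},$$

and put $x_1=t+w$ and $x_2=t-w$. As $K\to\infty$, the covariance matrix has a nonsingular limit. On $t>K$ the density is proportional to $e^{-2t-(K+1)|w|}$, and $P(|w|>K)$ is negligible relative to $P(t>2K)/K$. For $h=1_{(2K,\infty)}$, it follows that

$$\frac{E\{h(x_1)-h(x_2)\}^2}{\operatorname{Var}h(x_1)}=O(1/K).$$

So the left side of (6) cannot be replaced by $\operatorname{Var}h(x_j)$, even when $s=1$.

## 5. Concluding remarks

Under a log-concave design, the largest efficiency gain from learning the structure of a partially linear model is proportional to the number of covariates in doubt. Only a few contrasts can gain that much. The same geometric bound controls concurvity, which makes the structure learnable without a lower bound on the joint density.

Some points remain open. We do not know whether the logarithm in (5) is needed. Example 1 has $\sum_k(\gamma_k-1)=s$ when $k$ divides $s$, and we know of no design with a larger sum. Summing (6) over the components gives a constant of order $p^2$ times the largest inflation factor, which we do not claim is optimal. Nor do we claim optimality for the power of $s_0$ in Theorem 3, whose least squares estimator requires an exhaustive search.

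## Appendix

We take each log-concave density to be positive on an open convex set and zero elsewhere. We write $G$ for a standard normal vector and $d_{TV}$ for total variation distance. The following known facts are used.

* Marginals of log-concave functions are log-concave (Prékopa's theorem).
* A log-concave density on $\mathbb R$ with variance one is bounded by one. Any density on $\mathbb R$ bounded by $b$ has variance at least $1/(12b^2)$.
* Suppose that $W$ has density $e^{-w'Kw/2}$ times a log-concave function, with $K\succ0$. Then $E\phi(W-EW)\le E\phi(K^{-1/2}G)$ for every convex $\phi$ (Hargé 2004). In particular $\operatorname{Cov}W\preceq K^{-1}$, which is the Brascamp–Lieb bound.
* For symmetric matrices $K_i$, we have $E\operatorname{tr}\exp(\sum_iG_iK_i)\le\operatorname{tr}\exp(\frac12\sum_iK_i^2)$ (Tropp 2012).

### Proof of Theorem 1

For $a\ne0$, apply Lemma 1 below to $(a'X,Z)$. Let $b(z)$ be the supremum of the conditional density of $a'X$ given $Z=z$. Then $Eb(Z)=S$, so Jensen's inequality gives

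$$a'A_Na\ge E\frac1{12b(Z)^2}\ge\frac1{12S^2}\ge\frac{a'A_La}{108(s+2)}.$$

This proves (4) and the nonsingularity of $A_N$.

For (5), put $k=\min(q,s)$ and $N=k+s$. Standardize $Z$ and the linear residual of $X$ on $Z$. Rotate this residual and keep the $k$ coordinates with the largest gains. This gives a log-concave vector $W^0=(X^0,Z)\in\mathbb R^N$ with mean zero, identity covariance and

$$E\operatorname{Var}(X_i^0\mid Z)=t_i:=1/\gamma_i,\qquad i\le k.$$

Set $t_i=t_0=c/N^2$ for $i>k$, and $\Gamma=\operatorname{diag}(t_1,\dots,t_N)$. By (4), $t_0\le t_i\le1$ for all $i$ if $c$ is small.

Let $\epsilon=1/(8N)$, and let $W$ have density proportional to $e^{-\epsilon|w|^2/2}$ times that of $W^0$. Then $d_{TV}(W,W^0)\le\epsilon N/2=1/16$. For a unit vector $\theta$ and any real $a$, we have $P(|\theta'W^0-a|>1/4)\ge1/2$. The corresponding probability for $W$ is at least $1/4$, so $\operatorname{Cov}W\succeq I/64$.

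Let $Y=W+\Gamma^{1/2}G$, with $G$ independent of $W$. Let $Y^0$ be obtained from $W^0$ by adding such noise to the first $k$ coordinates only. Lemma 1, applied in the direction of a vector $u$, gives

$$d_{TV}(W^0,W^0+u)\le3(N+1)^{1/2}|u|.$$

Hence, for small $c$,

$$d_{TV}(Y,Y^0)\le\tfrac1{16}+3\{(N+1)Nt_0\}^{1/2}\le\tfrac18 .$$

Fix $i\le k$, and put $m_i(Z)=E(X^0_i\mid Z)$ and $\eta=8t_i^{1/2}$. We have $E\{Y_i^0-m_i(Z)\}^2=2t_i$. By Chebyshev's inequality, the set $\{(x,z):|x_i-m_i(z)|<\eta/2\}$ has probability at least $7/8$ under $Y^0$ and at most $1/8$ under $Y^0+\eta e_i$. With $J_i$ as in Lemma 2, it follows that

$$\tfrac12\le d_{TV}(Y,Y+\eta e_i)\le\tfrac12\eta J_i^{1/2}.$$

Thus $t_iJ_i^2\ge\gamma_i/64^2$. Lemma 2 gives $\sum_{i\le k}\gamma_i\le CN\log(2N)$, and $N\le2s$. This proves (5). The last assertion was proved in Example 1. ∎

**Lemma 1.** *Let $\rho$ be a log-concave density of $(X,Z)\in\mathbb R\times\mathbb R^s$, and let $r=\min_\ell E\{X-\ell(Z)\}^2$ over affine $\ell$. Put*

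$$S=\int\sup_x\rho(x,z)\,dz,\qquad O(\eta)=\iint\min\{\rho(x,z),\rho(x+\eta,z)\}\,dx\,dz.$$

*Then $S^2r\le9(s+2)$, and $O(\eta)\ge1-S\eta$ for $\eta\ge0$.*

**Proof of Lemma 1.** Write $\rho_*(z)=\sup_x\rho(x,z)$. For $0<\lambda<\rho_*(z)$, let $w(z,\lambda)>0$ be the length of the interval $\{x:\rho(x,z)>\lambda\}$. Integrals in $\lambda$ are over this range. We have

$$O(\eta)=\iint(w-\eta)_+\,d\lambda\,dz.$$

So $O(0)=1$, $O'(0+)=-S$ and $O(\eta)\ge1-S\eta$. By Prékopa's theorem $O$ is log-concave. Hence $S<\infty$ and $O(\eta)\le e^{-S\eta}$, as in Schmuckenschläger (1992).

Take $t=6S/7$. From $e^{tw}=1+tw+t^2\int_0^\infty e^{t\eta}(w-\eta)_+\,d\eta$ we obtain

$$\iint e^{tw}\,d\lambda\,dz\le S+t+\frac{t^2}{S-t}=7S.$$

On the open convex set $\Omega=\{\rho_*>0\}$, define convex functions $V_\pm$ by

$$e^{-2V_\pm(z)}=\sup_x\rho(x,z)e^{\pm tx},$$

and let $\nu=e^{-V_+-V_-}$. For $\lambda<\min\{\rho(x,z),\rho(x',z)\}$ we have $w(z,\lambda)\ge|x-x'|$. Therefore

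$$\nu(z)^2=\sup_{x,x'}\rho(x,z)\rho(x',z)e^{t(x-x')}\le\rho_*(z)\int e^{tw(z,\lambda)}d\lambda.$$

The Cauchy–Schwarz inequality gives $\int_\Omega\nu\le\sqrt7\,S$. In particular $V_\pm$ are finite, since a convex function equal to $-\infty$ at one point of $\Omega$ equals $-\infty$ throughout $\Omega$.

Put $h=V_--V_+$. The two bounds $\rho(x,z)\le e^{-2V_\pm(z)\mp tx}$ combine to give

$$\rho(x,z)\le\nu(z)e^{-|tx-h(z)|}.$$

For every affine $\ell$, it follows that

$$r\le\iint\{x-\ell(z)/t\}^2\rho\,dx\,dz\le\frac2{t^3}\int_\Omega\{(h-\ell)^2+2\}\,\nu\,dz.$$

By Lemma 3 below, $r\le2\sqrt7\,(7/6)^3(s+2)/S^2\le9(s+2)/S^2$. ∎

**Lemma 2.** *Let $W\in\mathbb R^N$ have density $e^{-\epsilon|w|^2/2}$ times a log-concave function, where $0<\epsilon\le1$, and let $\operatorname{Cov}W\succeq I/64$. Let $\Gamma=\operatorname{diag}(t_1,\dots,t_N)$ with $0<t_0\le t_i\le1$. Write $e^{-U}$ for the density of $Y=W+\Gamma^{1/2}G$, and $J_i=E\{\partial_iU(Y)\}^2$. Then*

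$$\sum_{i=1}^Nt_iJ_i^2\le CN\log\frac{2N}{\epsilon t_0}.$$

**Proof of Lemma 2.** We may center $W$; call its density $\rho$. The function $U$ is smooth, and

$$H(y):=\nabla^2U(y)=\Gamma^{-1}-\Gamma^{-1}\operatorname{Cov}(W\mid Y=y)\Gamma^{-1}.$$

The Brascamp–Lieb bound gives $(\epsilon/2)I\preceq H\preceq\Gamma^{-1}$.

We first represent the derivatives of $H$ by doubling the variables, a device used by Brascamp and Lieb (1975). Let $W_1,W_2$ be independent draws from the law of $W$ given $Y=y$, and write $E_y$ for their expectation. The joint density of $\bar W=(W_1+W_2)/2$ and $\tilde W=(W_1-W_2)/2$ is proportional to

$$\exp\{-(y-\bar w)'\Gamma^{-1}(y-\bar w)-\tilde w'\Gamma^{-1}\tilde w\}\,\rho(\bar w+\tilde w)\rho(\bar w-\tilde w).$$

The law of $\tilde W$ given $\bar W$ is symmetric, does not depend on $y$, and has covariance at most $\Gamma/2$. Define

$$\Phi(\bar W)=\Gamma^{-1}-2\Gamma^{-1}E(\tilde W\tilde W'\mid\bar W)\Gamma^{-1},\qquad \zeta=2\Gamma^{-1/2}(\bar W-E_y\bar W).$$

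The laws of $\bar W$ form an exponential family with natural parameter $2\Gamma^{-1}y$. With $K_0=2/(\epsilon t_0)$, we therefore have

$$H(y)=E_y\Phi,\qquad t_i^{1/2}\partial_iH(y)=E_y(\zeta_i\Phi),\qquad 0\preceq\Phi\preceq K_0H(y). \tag{7}$$

By Prékopa's theorem, $\zeta$ has density $e^{-|\zeta|^2/4}$ times a log-concave function.

Let $\tau$ and $\mathcal M$ be as in Lemma 4 below, and take $M_1,\dots,M_N\in\mathcal M$. At the point $y$, set

$$\omega=\tau+\sum_iM_i\tau^{-1}M_i,\qquad K_i=\omega^{-1/2}M_i\omega^{-1/2},\qquad\Lambda=\lambda_{\max}\Big(\sum_i\zeta_iK_i\Big).$$

Since $\omega^{-1}\preceq\tau^{-1}$, we have $\sum_iK_i^2\preceq I$. The inequalities of Hargé and Tropp give $E_ye^{\lambda\Lambda}\le Ne^{\lambda^2}$ for $\lambda>0$. With $b=2\{\log(eNK_0)\}^{1/2}$ and $\lambda=b/2$,

$$E_y(\Lambda-b)_+\le\lambda^{-1}Ne^{\lambda^2-\lambda b}\le1/K_0.$$

Because $\sum_i\zeta_iM_i\preceq\Lambda\omega$, (7) yields

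$$\sum_it_i^{1/2}\operatorname{tr}(M_i\partial_iH)\le E_y\{\Lambda\operatorname{tr}(\Phi\omega)\}\le(b+1)\operatorname{tr}(H\omega). \tag{8}$$

Let $\Sigma=\operatorname{Cov}Y$ and $g_i(y)=\partial_iU(y)-(\Sigma^{-1}y)_i$. Integration by parts shows that $g_i$ is orthogonal to the affine functions and that $E(g_i\partial_iU)=J_i-(\Sigma^{-1})_{ii}$.

Fix $a\in\mathbb R^N$ with $|a|^2=N$. By Lemma 4(ii), we can choose $M_i$ with $\delta\delta M_i\to a_ig_i$ in $L_2$. Lemma 4(i) with $\theta=a_ie_i$ gives

$$\limsup E\operatorname{tr}(H\omega)\le N+\sum_ia_i^2(\Sigma^{-1})_{ii}\le65N.$$

Also $E\operatorname{tr}(M_i\partial_iH)=E(\partial_iU\,\delta\delta M_i)$. Integrating (8) and passing to the limit, we find

$$\sum_ia_it_i^{1/2}\{J_i-(\Sigma^{-1})_{ii}\}\le65(b+1)N.$$

Maximize over $a$, and use $t_i\le1$ and $(\Sigma^{-1})_{ii}\le64$. ∎

The next lemma is a relative of the varentropy bound $\operatorname{Var}(-\log\rho)\le N$ for log-concave densities on $\mathbb R^N$; see Fradelizi, Madiman and Wang (2016).

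**Lemma 3.** *Let $V_1,V_2$ be finite convex functions on a nonempty open convex set $\Omega\subset\mathbb R^N$, and suppose that $\nu=e^{-V_1-V_2}$ is integrable on $\Omega$. Then, for some affine $\ell$,*

$$\int_\Omega(V_1-V_2-\ell)^2\,\nu\le N\int_\Omega\nu.$$

**Proof of Lemma 3.** First suppose that $\Omega=\mathbb R^N$ and that both functions are smooth and strongly convex, with bounded Hessians. Normalize and center $\nu$, and apply Lemma 4 with $U=V_1+V_2$. For $K\succeq0$ and symmetric $M$,

$$|\operatorname{tr}(KM)|^2\le\operatorname{tr}(K\tau)\operatorname{tr}(KM\tau^{-1}M).$$

Use this with $K=\nabla^2V_1$ and with $K=\nabla^2V_2$. For $h=V_1-V_2$ and $M\in\mathcal M$, the Cauchy–Schwarz inequality gives

$$E(h\,\delta\delta M)=E\operatorname{tr}(M\nabla^2h)\le\{N\,E\operatorname{tr}(HM\tau^{-1}M)\}^{1/2}\le N^{1/2}\|\delta\delta M\|.$$

Lemma 4(ii) now gives the claim.

In general, extend each $V_i$ to a lower semicontinuous convex function equal to $+\infty$ outside $\bar\Omega$. Its Moreau envelopes increase to it and have Lipschitz gradients. Mollify the $j$th envelope with a symmetric kernel, raising it by at most $1/j$, and add $|x|^2/j$. The resulting functions satisfy the preceding assumptions. They converge pointwise, and locally uniformly in $\Omega$.

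The limiting sum tends to infinity with $|x|$. Fix $x_0\in\Omega$. By compactness and monotonicity, the sum of the envelopes eventually exceeds $V_1(x_0)+V_2(x_0)+1$ on a large sphere about $x_0$. By convexity it then grows at least linearly, uniformly in $j$. So the total masses converge, by dominated convergence. The optimal affine functions stay bounded, as is seen by restricting the integrals to a ball in $\Omega$. Pass to a convergent subsequence and apply Fatou's lemma. ∎

For a density $e^{-U}$ and a vector field $v$, put $\delta v=v'\nabla U-\operatorname{div}v$, so that $E(g\,\delta v)=E(v'\nabla g)$. For a symmetric matrix field $M$, let $\delta M$ be the vector field obtained by applying $\delta$ to each row. Thus $E(g\,\delta\delta M)=E\operatorname{tr}(M\nabla^2g)$ when $M$ has compact support.

**Lemma 4.** *Let $e^{-U}$ be a centered density on $\mathbb R^N$, with $U$ smooth and $c_1I\preceq H=\nabla^2U\preceq c_2I$ for some $c_1,c_2>0$. There are a positive definite matrix field $\tau$ with $E\operatorname{tr}(H\tau)=N$, and a linear space $\mathcal M$ of smooth, compactly supported symmetric matrix fields, such that:*

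*(i) $E\operatorname{tr}(HM\tau^{-1}M)\le E(\delta\delta M-\theta'\nabla U)^2$ for all $M\in\mathcal M$ and $\theta\in\mathbb R^N$;*

*(ii) $\{\delta\delta M:M\in\mathcal M\}$ is dense in the orthogonal complement of the affine functions in $L_2(e^{-U})$.*

**Proof of Lemma 4.**

*Step 1: the moment map.* Restrict $e^{-U}$ to a ball of radius $R$, then normalize and center it. By Klartag (2014, statement (2), Proposition 3.1 and Remark 3.5), this law is the image of a density $e^{-\psi_R}$ under $\nabla\psi_R$, where $\psi_R$ is smooth and $0\preceq\nabla^2\psi_R\preceq(4/c_1)I$. Translate $\psi_R$ so that its minimum is at zero.

Let $\psi_R^*$ be the Legendre transform. The convex function $\psi_R^*+\psi_R(0)$ is nonnegative. Its mean under the restricted law is at most $\int\xi'\nabla\psi_R\,e^{-\psi_R}d\xi=N$. It is therefore bounded on the unit ball, uniformly for large $R$. Thus, with a constant $C_U$ independent of $R$,

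$$|\xi|-C_U\le\psi_R(\xi)-\psi_R(0)\le2|\xi|^2/c_1,$$

and $\psi_R(0)$ is bounded. A subsequence converges locally in $C^1$ to a convex function $\psi$ with Lipschitz gradient. By dominated convergence, $\nabla\psi$ carries $e^{-\psi}$ to $e^{-U}$.

A monotone transport between positive, locally $C^{k,\beta}$ densities on $\mathbb R^N$ is a locally $C^{k+1,\beta}$ diffeomorphism (Cordero-Erausquin and Figalli 2019). By iteration, $\psi$ is smooth. Write $x=\nabla\psi(\xi)$ and $\tau(x)=\nabla^2\psi(\xi)$. This field is bounded and positive definite.

Sum over repeated indices, and put $D_k=\partial/\partial\xi_k=\tau_{kl}\partial_l$. Integration by parts in $\xi$ gives $E(D_kg)=E(x_kg)$. Equivalently $\delta\tau=x$, as in Fathi (2019). Hence $E\operatorname{tr}(H\tau)=E(x'\nabla U)=N$. The operator

$$Lg=-\delta(\tau\nabla g)=\operatorname{tr}(\tau\nabla^2g)-x'\nabla g$$

is symmetric and elliptic. Differentiating $\log\det\tau=-\psi+U(\nabla\psi)$ twice in $\xi$ gives

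$$L\tau=\tau H\tau+Q-\tau,\qquad Q_{ij}=\operatorname{tr}(\tau^{-1}D_i\tau\,\tau^{-1}D_j\tau); \tag{9}$$

see Chen and Klartag (2026, Lemma 3.1).

*Step 2: proof of (i).* Let $\mathcal M$ consist of the fields $M=\tau B\tau$, where $B=\nabla^2u$ and $u\in C_c^\infty$. Put $P=\tau B$, so that $P_{jk}=D_j\partial_ku$. Put $w=(L+1)u$ and $v=\tau\nabla w$. Direct differentiation gives

$$v_j=D_jw=(D_k-x_k)P_{jk}=-(\delta M)_j.$$

Consequently $\delta\delta M=-\delta v=L(L+1)u$.

Next, $\operatorname{tr}(P\nabla v)=B_{jl}D_lv_j$, and $D_lv_j=(D_k-x_k)D_lP_{jk}-\tau_{lk}P_{jk}$. Integration by parts yields

$$E\operatorname{tr}(P\nabla v)=-E\operatorname{tr}P^2-ER_1,\qquad R_1=D_kB_{jl}\,D_lP_{jk}. \tag{10}$$

Pairing (9) with $B\tau B$ and integrating by parts yields

$$E\operatorname{tr}(HM\tau^{-1}M)=E\operatorname{tr}P^2-ER_2, \tag{11}$$

where

$$R_2=\operatorname{tr}(QB\tau B)+(\tau^{-1})_{kl}\operatorname{tr}\{D_k\tau\,D_l(B\tau B)\}.$$

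These scalars are invariant under dual linear changes of $x$ and $\xi$. At a given point we may therefore take $\tau=I$ and $B=\operatorname{diag}(b_i)$. Let $u_{ijk}$ be the third derivatives of $u$ in $x$, and $\psi_{ijk}$ those of $\psi$ in $\xi$. Then

$$R_1=\sum_{i,j,k}(u_{ijk}^2+b_i\psi_{ijk}u_{ijk}),\qquad R_2=\sum_{i,j,k}\{(b_i^2+b_ib_j)\psi_{ijk}^2+2b_i\psi_{ijk}u_{ijk}\}.$$

Both tensors are symmetric, so

$$2R_1+R_2=2\sum_{i,j,k}\Big(u_{ijk}+\frac{b_i+b_j}2\psi_{ijk}\Big)^2\ge0.$$

In these coordinates $P$ and $\nabla v=(D_iD_jw)$ are symmetric matrices. Thus (10) and (11) give

$$E\operatorname{tr}(HM\tau^{-1}M)\le E\{-2\operatorname{tr}(P\nabla v)-\operatorname{tr}P^2\}\le E\operatorname{tr}\{(\nabla v)^2\}.$$

Finally, Bochner's identity for the field $v+\theta$ reads

$$E\{\delta(v+\theta)\}^2=E\operatorname{tr}\{(\nabla v)^2\}+E(v+\theta)'H(v+\theta).$$

Since $\delta(v+\theta)=\theta'\nabla U-\delta\delta M$, this proves (i).

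*Step 3: proof of (ii).* Each $\delta\delta M$ is orthogonal to the affine functions. Conversely, let $g\in L_2$ be orthogonal to every $\delta\delta M$. By elliptic regularity $g$ is smooth, and $h=Lg$ satisfies $Lh=-h$. We show that $g$ is affine.

Write $|a|_\tau^2=a'\tau a$. Let $\chi(x)=\chi_0(x/R)$ be a smooth cutoff with $0\le\chi\le1$, equal to one on $|x|\le R$. Since $\tau$ is bounded,

$$|\nabla\chi|_\tau\le C_U/R,\qquad|L\chi|\le C_U1\{|x|\ge R\}.$$

For $\phi\in C_c^\infty$, integration by parts gives

$$E|\nabla(\phi h)|_\tau^2=E\phi^2h^2+Eh^2|\nabla\phi|_\tau^2.$$

Taking $\phi=\chi^3$ shows that $E\chi^6|\nabla h|_\tau^2\le C_UE\chi^4h^2$. Hence

$$E\chi^4h^2=E\{gL(\chi^4h)\}=E\,g\{-\chi^4h+8\chi^3\nabla\chi'\tau\nabla h+hL\chi^4\}\le C_U\|g\|(E\chi^4h^2)^{1/2}.$$

Letting $R\to\infty$, we see that $h$ and $|\nabla h|_\tau$ are in $L_2$.

For $u=\chi h$, we now have $(L+1)u=2\nabla\chi'\tau\nabla h+hL\chi\to0$ in $L_2$. By Step 2,

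$$E\operatorname{tr}\{(\tau\nabla^2u)^2\}=E\{Lu\,(L+1)u\}\to0.$$

So $h$ is affine. Also $L(g+h)=0$, which gives

$$E|\nabla\{\chi(g+h)\}|_\tau^2=E(g+h)^2|\nabla\chi|_\tau^2\to0.$$

Thus $g+h$ is constant, and $g$ is affine. ∎

### Proof of Theorem 2

Let $\rho$ be the density of $(x_j,x_B)$, and let $\rho_j$ be that of $x_j$. Write $I=I_j$ and $\Delta=E\{h(x_j)-g(x_B)\}^2$, which we may assume finite. Lemma 1 gives $S^2\le9(s+2)\kappa_j(B)$. Put

$$m=\lceil4S|I|/\alpha\rceil,\qquad\eta=|I|/m,\qquad o(x)=\int\min\{\rho(x,z),\rho(x+\eta,z)\}\,dz.$$

The function $o$ is log-concave and $o\le\rho_j$. By Lemma 1, $\int(\rho_j-o)\le S\eta\le\alpha/4$.

Let $R=(2/\alpha)^{1/2}$. By Chebyshev's inequality and (A2), $I\subset[-R,R]$, and $\rho_j$ has mass at least $\alpha/2$ on each of $[-R,a_j]$ and $[b_j,R]$. So $o$ has mass at least $\alpha/4$ on each, and each contains a point where $o\ge c_\alpha:=\alpha/(8R)$. Log-concavity gives $o\ge c_\alpha$ throughout $I$.

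Consider a window $J=[x,x+\eta]\subset I$. For $t\in J$ we have $\rho(t,z)\ge\min\{\rho(x,z),\rho(x+\eta,z)\}$. Therefore

$$\int\!\!\int_J\{h(t)-g(z)\}^2\rho(t,z)\,dt\,dz\ge c_\alpha\inf_a\int_J(h-a)^2. \tag{12}$$

Divide $I$ into $2m$ cells of length $\eta/2$. Let $\bar h_i$ be the mean of $h$ on cell $i$. Let $v_i$ be the infimum in (12) for the union of cells $i$ and $i+1$. Almost every point lies in at most two of these windows, so $\sum_iv_i\le2\Delta/c_\alpha$.

The total sum of squares within cells is at most $\sum_iv_i$, and $(\bar h_{i+1}-\bar h_i)^2\le4v_i/\eta$. By the Cauchy–Schwarz inequality, $(\bar h_l-\bar h_1)^2\le(8m/\eta)\sum_iv_i$ for every $l$. Hence

$$\int_I(h-\bar h_1)^2\le(1+8m^2)\sum_iv_i\le\frac{2(1+8m^2)}{c_\alpha}\Delta.$$

Since $m\le1+8SR/\alpha$, this proves (6). ∎

### Proof of Theorem 3

The difference $\hat f-f$ depends on at most $2s_0$ covariates. Enlarge this set to two covariates if it has fewer. For each $j$ in the set, apply Theorem 2 with $h=\hat f_j-f_j$ and with $-g$ equal to the sum of the remaining terms of $\hat f-f$. As $N_j$ is a seminorm that vanishes on constants,

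$$\max_j|N_j(\hat f_j)-N_j(f_j)|^2\le C_\alpha s_0\kappa\|\hat f-f\|^2=o_P(\lambda_n^2).$$

Since $N_j(f_j)=0$ for $j\in S_1$, the first assertion follows from (3).

For the second, constants may depend on $d$ and the fixed bounds. Let $\eta=n^{-d/(2d+1)}$. The Hölder ball has an $\eta$-net in the supremum norm with log-cardinality at most $C\eta^{-1/d}$. Let $\mathcal F$ consist of the additive functions with at most $s_0$ components from this net and an intercept from an $\eta$-grid. Its members are bounded by $Cs_0$, and

$$\log|\mathcal F|\le Cs_0(\eta^{-1/d}+\log p),\qquad\min_{g\in\mathcal F}\|g-f\|\le(s_0+1)\eta.$$

For $g\in\mathcal F$, the excess loss $(g-f)^2-2\varepsilon(g-f)$ has mean $\|g-f\|^2$. It satisfies Bernstein's moment condition with variance factor $Cs_0^2\|g-f\|^2$ and scale $Cs_0^2$. A union bound shows that the least squares estimator over $\mathcal F$ satisfies

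$$\|\hat f-f\|^2\le3\min_{g\in\mathcal F}\|g-f\|^2+O_P(s_0^2\log|\mathcal F|/n).$$

This gives the stated rate. ∎

### Proof of Theorem 4

Let $Q$ be the projection onto the orthogonal complement of $\{(g(x_{iB}))_{i\le n}:g\in\mathcal G\}$, and let $\mathbf x=(x_{11},\dots,x_{n1})'$. The least squares formula and the Cauchy–Schwarz inequality bound the conditional mean squared error by

$$(\sigma^2+n\Delta_n^2)/|Q\mathbf x|^2.$$

Condition on all the $x_{iB}$. The coordinates of $\mathbf x$ are then independent. Let $b_i$ be the supremum of the $i$th conditional density. By Lemma 1, $Eb_i=S$ with $S^2\le9(p+1)\kappa_1(B)$. By the Markov and Hoeffding inequalities, at least $3n/4$ rows have $b_i\le8S$, except with probability $e^{-n/32}$.

Deleting the other rows can only reduce the residual sum of squares of $\mathbf x$ on $\mathcal G$. On the remaining rows, the residual space has dimension $k\ge n/4$. A $k$-dimensional orthogonal projection of a vector with independent coordinates, each with density at most $b$, has density at most $(Cb)^k$ (Rudelson and Vershynin 2015, Theorem 1.1). Integrating this bound over a ball shows that $|Q\mathbf x|^2\ge cn/S^2$, except with probability $e^{-n/4}$. The theorem follows. ∎
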